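\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Non-monotone Continuous Submodular Maximization:\\ Power and Limits of Boosting via Non-oblivious Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone DR-submodular objective has a non-oblivious function, that is, an auxiliary function, linear in the objective, all of whose stationary points attain the optimal ratio $1-1/e$. For non-monotone objectives, the best ratios come from sequential procedures or from vector fields that need not be gradients. We ask whether a non-oblivious function can always match them, and we answer this in the two basic settings. On a box it can. We give an explicit function whose every stationary point, moved halfway to the center of the box, is a $1/2$-approximation. This is optimal, and it holds over every convex set that contains the center. The gradient has an unbiased one-query estimator, and single-element local search with $M+1$ states per element has ratio $\frac12-\frac1{4M+1}$. On down-closed sets it cannot. There, vector fields with one recovery map are known to have optimal ratio $2\sqrt3-3$. We prove that every non-oblivious function stays below this value by a very small absolute constant, whatever its form, smoothness or computational cost.
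\end{abstract}

\section{Introduction}

Gradient ascent on a monotone DR-submodular function $f$ may stop at half of the optimum. \citet{zhang22} repaired this by climbing $F(x)=\int_0^1 e^{z-1}f(zx)\,\frac{dz}{z}$ instead of $f$. Their offline and online guarantees follow from an inequality of the form
\begin{equation}\label{eq:intro}
\ip{\nabla F(x)}{y-x}\ \ge\ \alpha f(y)-f(h(x))\qquad\text{for all }x,y,
\end{equation}
with $\alpha=1-1/e$ and $h(x)=x$.

For non-monotone objectives one allows a \emph{recovery map} $h$, which turns the state $x$ into the reported solution. Functions satisfying \eqref{eq:intro} are known with ratio $1/4$ on convex sets containing the origin \citep{zhang24} and with ratio $1/e$ on down-closed sets \citep{lu26}. Later progress gave up the function. Replacing $\nabla F$ by a general vector field, \citet{al26} reached $4/9$ and \citet{ad26} reached $2\sqrt3-3$. Unconstrained maximization has a similar history. Local search on an auxiliary function gives $2/5$ \citep{fmv11}, whereas the optimal $1/2$ was obtained by the sequential double greedy algorithm \citep{bfns15}.

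A vector field suffices for a regret bound, but a function gives more. It measures progress, so any ascent method can be used, including changes of single coordinates in any order, and every point where the ascent stops is good. Hence the question:
\begin{center}
\emph{Without monotonicity, can a non-oblivious function still attain the best ratio?}
\end{center}
The answer depends on the constraint. Our contributions are as follows.
\begin{enumerate}
\item \textbf{An optimal non-oblivious function on the box.} We construct $F$ satisfying \eqref{eq:intro} with $\alpha=1/2$ and $h(x)=\frac14\one+\frac12x$ for every nonnegative DR-submodular $f$ (Theorem~\ref{thm:box}). To our knowledge, this is the first auxiliary function whose local optima all give the optimal ratio for unconstrained submodular maximization.

\item \textbf{Algorithms.} Under exact gradient ascent on $F$, all but $O(1/\epsilon^2)$ iterates of the entire run recover to value at least $\frac12\OPT-\epsilon$. One stochastic gradient per round gives $\frac12$-regret $O(\sqrt D)$ under delays of total length $D$. For set functions, local search on $F$ has ratio arbitrarily close to $1/2$ (Theorems~\ref{thm:ascent} and~\ref{thm:local}).

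\item \textbf{A separation on down-closed sets.} For some absolute $\delta>0$, no function $F$ that is linear in $f$ satisfies \eqref{eq:intro} with $h(x)\le x$ and $\alpha\ge2\sqrt3-3-\delta$ in large dimension (Theorem~\ref{thm:sep}). So the passage from functions to vector fields was necessary to reach $2\sqrt3-3$.
\end{enumerate}
The ratio $1/2$ on a box is not new as an algorithmic guarantee. What is new is that one function enforces it at every stationary point. The separation is qualitative: our $\delta$ is extremely small, and we do not determine the best ratio of non-oblivious functions on down-closed sets.

\begin{table}[t]
\centering\small
\caption{Ratios for nonnegative, non-monotone objectives.}
\vspace{0.4em}
\begin{tabular}{llll}
\toprule
Constraint & Reference & Method & Ratio\\
\midrule
Box & \citet{fmv11} & auxiliary set function & $2/5$\\
 & \citet{bfns15,nrw20} & double greedy & $1/2$\\
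 & This paper & non-oblivious function & $1/2$\\
\midrule
Down-closed & \citet{lu26} & non-oblivious function & $1/e$\\
 & \citet{ad26} & vector field & $2\sqrt3-3$\\
 & This paper & any non-oblivious function & $<2\sqrt3-3-\delta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\noindent\textbf{Non-Oblivious Search:} The idea is due to \citet{alimonti94} and \citet{khanna98}. \citet{fw14} used it to obtain $1-1/e$ for monotone set functions under a matroid constraint. We take from \citet{zhang22} the averaging of gradients along a ray, the sampling of one point of that ray, and the treatment of delays. Recovering a solution by moving halfway to a fixed feasible point appears in \citet{zhang24}.

\smallskip\noindent\textbf{Unconstrained Maximization:} \citet{fmv11} showed that beating $1/2$ by a constant takes exponentially many value queries. Their ratio $2/5$ was raised to $0.41$ by annealing \citep{ogv11} and then to $0.42$ \citep{fns11}. Double greedy has continuous \citep{bian19,nrw20}, online \citep{rw18} and parallel \citep{env18,cfk19} versions, and a recent parallel algorithm is analyzed through a vector field \citep{rounds}. Our Lemma~\ref{lem:rays} is the double greedy estimate in integral form. The rounding $\frac14+\frac12x_i$ goes back to \citet{trevisan98}.

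\smallskip\noindent\textbf{Vector Fields:} \citet{pa24} introduced \eqref{eq:intro} with a general field under the name \emph{upper-linearizability}. The fields of \citet{al26} and \citet{ad26} combine slopes along a lower and an upper chain of points. Our construction also has two chains, placed so that the combination is a gradient. Lemma~\ref{lem:recovery} perturbs the test instances in Theorem~3.4 of \citet{ad26}. The threshold of arbitrary oracle algorithms on down-closed sets is a different quantity, studied in \citet{threshold}.

\section{Preliminaries}

\subsection{Continuous Submodularity}\label{sec:dr}

Inequalities, products and squares of vectors are coordinatewise. The domain is
\[
\X=\{x\in[0,1]^n: x_i\ge x_j\text{ for all }(i,j)\in A\}
\]
for a set $A$ of pairs. The main case is the cube, $A=\emptyset$. The set $\X$ is convex, and it is preserved when one nondecreasing map of $[0,1]$ into itself is applied to all coordinates.

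A function $f\in C^1([0,1]^n)$ is \emph{DR-submodular} on $\X$ if $\nabla f(x)\ge\nabla f(y)$ whenever $x\le y$ in $\X$. It is then concave on every segment with comparable endpoints. All objectives are nonnegative and DR-submodular on $\X$. We write $\mathcal M_n$ for the multilinear objectives on the cube. These are the multilinear extensions of nonnegative submodular set functions.

Order constraints let us treat submodular functions that lack diminishing returns. Let $\varphi\ge0$ be submodular on a grid $\{0,\dots,K\}^d$. For $x_{i1}\ge\dots\ge x_{iK}$, put $f(x)=\E\varphi(Z)$, where the $Z_i$ are independent and $\Pr(Z_i\ge k)=x_{ik}$. The partial derivative $\E[\varphi(k,Z_{-i})-\varphi(k-1,Z_{-i})]$ is nonincreasing in $x$, by submodularity and monotone coupling. So $f$ is DR-submodular on this domain, and $\max f=\max\varphi$.

\subsection{Notations and Concepts}

Let $\C\subseteq\X$ be compact and convex, with Euclidean projection $\mathcal P_\C$, and let $\OPT=\max_\C f$. A point $x\in\C$ is \emph{stationary} for $F$ if $\ip{\nabla F(x)}{y-x}\le0$ for all $y\in\C$.

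\begin{definition}\label{def:field}
A \emph{boosting field} of ratio $\alpha$ for a convex cone of objectives consists of a map $h:\X\to\X$, independent of $f$, and vectors $g_f(x)$ such that
\begin{equation}\label{eq:field}
\ip{g_f(x)}{y-x}\ge\alpha f(y)-f(h(x))\qquad\text{for all } f,\ x,\ y.
\end{equation}
It is \emph{linear} if $g_{\lambda f+\lambda'f'}=\lambda g_f+\lambda'g_{f'}$ for $\lambda,\lambda'\ge0$. A \emph{non-oblivious function} is a potential for a linear boosting field, that is, a family of functions $F_f$ with
\begin{equation}\label{eq:potential}
F_f(y)-F_f(x)=\int_0^1\ip{g_f(x+t(y-x))}{y-x}\,dt\qquad\text{for all } f,\ x,\ y.
\end{equation}
\end{definition}

Condition \eqref{eq:potential} holds when $F_f\in C^1$ and $g_f=\nabla F_f$, but it also allows discontinuous fields. Linearity is what lets the field of an expectation be estimated from one sampled objective. The functions of \citet{zhang22,zhang24} and \citet{lu26} are all linear in $f$.

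If $Y$ is a finitely supported random point of $\X$, averaging \eqref{eq:field} gives
\begin{equation}\label{eq:avg}
\ip{g_f(x)}{\E Y-x}\ge\alpha\,\E f(Y)-f(h(x)).
\end{equation}
In particular, $f(h(x))\ge\alpha\,\E f(Y)$ whenever $\E Y=x$.

\section{Derivation of the Non-oblivious Function}\label{sec:derive}

In the monotone case, gradients are averaged along one ray from $\zero$. Here decreasing a coordinate can also help, so we add a ray from $\one$. For $u,\one-v\in\X$, put
\begin{equation}\label{eq:PQ}
P=\int_0^1\nabla f(zu)\,dz,\qquad Q=\int_0^1\nabla f(\one-zv)\,dz.
\end{equation}

\begin{lemma}[Proof in Appendix~\ref{app:rays}]\label{lem:rays}
If $p,y\in\X$ and $u\le p\le\one-v$, then $P\ge Q$ and
\[
f(y)-f(p)\le\ip{y(\one-p)}{P}-\ip{(\one-y)p}{Q}.
\]
\end{lemma}

The coefficient of $y$ on the right is $(\one-p)P+pQ$. We want this vector to be a gradient in $x$. With the usual choice $u=p=\one-v$, in which the rays meet, it is not a gradient in general. However, the lemma allows both rays to stop short of $p$. By the chain rule we obtain a gradient if the endpoints satisfy
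\[
\frac{du_i}{dx_i}=1-p_i,\qquad \frac{dv_i}{dx_i}=-p_i.
\]
For $p=\frac14\one+\frac12x$, the largest solutions with $u\le p\le\one-v$ are
\begin{equation}\label{eq:uv}
u=p-s,\qquad v=\one-p-s,\qquad\text{where } s=\big(p-\tfrac12\one\big)^2.
\end{equation}
Each of $u$, $p$ and $\one-v$ is obtained from $x$ by an increasing map of $[0,1]$ into itself, so all three lie in $\X$. Define $h(x)=p$ and
\begin{equation}\label{eq:F}
F(x)=\frac12\int_0^1\frac{f(zu)-f(\zero)+f(\one-zv)-f(\one)}{z}\,dz.
\end{equation}
The next theorem shows that opening the gap between the rays costs nothing.

\begin{theorem}[Proof in Appendix~\ref{app:box}]\label{thm:box}
The function $F$ is continuously differentiable and linear in $f$, with $\nabla F(x)=\frac12\big((\one-p)P+pQ\big)$. For all $x,y\in\X$,
\[
\ip{\nabla F(x)}{y-x}\ \ge\ \frac12f(y)-f(h(x))+\frac{f(\zero)+f(\one)}4 .
\]
\end{theorem}

\subsection{Properties of the Non-oblivious Function}

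\begin{theorem}[Proof in Appendix~\ref{app:prop}]\label{thm:prop}
Suppose that $\frac12\one\in\C$.
\begin{enumerate}
\item[(i)] If $x$ is stationary for $F$ over $\C$, then $h(x)\in\C$ and $f(h(x))\ge\frac12\OPT+\frac14(f(\zero)+f(\one))$.
\item[(ii)] If $f$ is $L$-smooth and $\|\nabla f\|\le G$ on $\X$, then $\|\nabla F\|\le G$ and $F$ is $L_F$-smooth with $L_F=(G+L)/2$.
\item[(iii)] For $n\ge3$, no boosting field for $\mathcal M_n$ has ratio above $1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
A centrally symmetric convex subset of the cube contains the center of its bounding box. After rescaling that box, (i) applies to every such set, wherever it lies. For two bidders with monotone submodular valuations, take $f(x)=f_1(x)+f_2(\one-x)$. Then $f(\zero)+f(\one)\ge\OPT$, so every stationary point gives $3/4$ of the optimal welfare. This is also optimal for polynomially many value queries \citep{msv08}.
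\end{remark}

The gradient formula immediately gives a one-query estimator.

\begin{proposition}\label{prop:est}
Let $\widetilde\nabla f$ be an unbiased gradient oracle and let $z$ be uniform on $[0,1]$. Let $\widetilde\nabla F(x)$ be $(\one-p)\widetilde\nabla f(zu)$ or $p\,\widetilde\nabla f(\one-zv)$, each with probability $1/2$. Then $\E\widetilde\nabla F(x)=\nabla F(x)$, and $\|\widetilde\nabla F(x)\|$ is at most the norm of the oracle's answer.
\end{proposition}

\section{Boosting Framework}\label{sec:framework}

\subsection{Offline and Online Gradient Ascent}

In the online setting, the objectives $f_1,\dots,f_T$ and the delays $d_t\ge1$ are fixed in advance. The query of round $t$ is answered at the end of round $t+d_t-1$, and $D=\sum_td_t$. We write $F_t$ for the function \eqref{eq:F} of $f_t$.

\begin{algorithm}[h]
\caption{Two-Ray Boosting Gradient Ascent}\label{alg}
\begin{algorithmic}[1]
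\STATE Choose any $x_1\in\C$ and a step size $\eta$.
\FOR{$t=1,2,\dots$}
\STATE Play $h(x_t)=\frac14\one+\frac12x_t$.
\STATE Request $\widetilde\nabla F_t(x_t)$ as in Proposition~\ref{prop:est}.
\STATE Set $x_{t+1}=\mathcal P_\C\big(x_t+\eta\sum_{r:\,r+d_r-1=t}\widetilde\nabla F_r(x_r)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:ascent}]\label{thm:ascent}
Suppose that $\frac12\one\in\C$.
\begin{enumerate}
\item[(i)] Under the assumptions of Theorem~\ref{thm:prop}(ii), let $x_{t+1}=\mathcal P_\C(x_t+\nabla F(x_t)/L_F)$. For every $\epsilon>0$, at most $8L_FG\,\diam(\C)^3/\epsilon^2$ indices $t\ge2$ have $f(h(x_t))<\frac12\OPT-\epsilon$.
\item[(ii)] If the oracle answers are unbiased and have norm at most $G$, then Algorithm~\ref{alg} with $\eta=\diam(\C)/(G\sqrt D)$ satisfies
\[
\frac12\max_{y\in\C}\sum_{t=1}^Tf_t(y)-\E\sum_{t=1}^Tf_t(h(x_t))=O\big(G\,\diam(\C)\sqrt D\big).
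\]
\end{enumerate}
\end{theorem}

\begin{remark}
With $f_t=f$ and no delay, (ii) shows that a uniformly random played point has expected value at least $\frac12\OPT-\epsilon$ after $O(1/\epsilon^2)$ stochastic gradients. Part (ii) uses only the field. Part (i) uses the function, and it gives the last-iterate guarantee $\liminf_tf(h(x_t))\ge\frac12\OPT$.
\end{remark}

\subsection{Local Search for Set Functions}

Let $f\in\mathcal M_n$. Give each element a state in $\{0,\frac1M,\dots,1\}$, and let a move change one state by $\pm\frac1M$. At the end, select each element $i$ independently with probability $\frac14+\frac12x_i$. The selected set has expected value $f(h(x))$.

\begin{theorem}[Proof in Appendix~\ref{app:local}]\label{thm:local}
If no move from $x$ increases $F$, then
\[
f(h(x))\ge\Big(\frac12-\frac1{4M+1}\Big)\max_{[0,1]^n}f.
\]
\end{theorem}

\section{Limits of Non-oblivious Functions}\label{sec:limits}

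A recovery map is feasible for every down-closed set exactly when $h(x)\le x$. We call such a map \emph{downward}. Let $\alpha_0=2\sqrt3-3$. \citet[Theorems 3.4 and 4.2]{ad26} prove two facts. There is a linear boosting field of ratio $\alpha_0$, with a downward recovery map, for all objectives on the cube. For $n\ge4$, no boosting field with a downward recovery map has a larger ratio.

\begin{theorem}[Proof in Appendix~\ref{app:sep}]\label{thm:sep}
There are absolute constants $\delta>0$ and $n_0$ such that, for $n\ge n_0$, no non-oblivious function for $\mathcal M_n$ with a downward recovery map has ratio $\alpha_0-\delta$ or more.
\end{theorem}

\begin{remark}
Linearity and the existence of a potential are each compatible with ratio $\alpha_0$. The field of \citet{ad26} is linear. For a potential, take $\alpha_0f^+$, where $f^+$ is the concave envelope of $f\in\mathcal M_n$. By \eqref{eq:avg}, their map satisfies $f(h(x))\ge\alpha_0f^+(x)$, so supergradients of $\alpha_0f^+$ satisfy \eqref{eq:field}. The theorem says that the two properties cannot hold together.
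\end{remark}

Fix a non-oblivious function of ratio $\alpha\in(0,\alpha_0]$ with a downward recovery map. Write points as $(z_1,z_2,z_3,z_4,w)$, with $w\in[0,1]^N$ and $N=n-4$. We use only states in the affine slice
\[
X(e,q)=\Big(1-q,\ \frac{1+q}2,\ \frac{1+q}2,\ \frac{1-q}2,\ e\one\Big),\qquad e,q\in[0,1].
\]
The first four coordinates constrain the recovery map.

\begin{lemma}[Proof in Appendix~\ref{app:recovery}]\label{lem:recovery}
Let
\[
\rho_\alpha(q)=\frac{1+\alpha q-\sqrt{1-2\alpha+\alpha^2q^2}}2,\qquad
\kappa_\alpha(q)=1-\frac{\alpha(1-q)}{1-\rho_\alpha(q)^2}.
\]
Then $1-h_1(X(e,q))\le\kappa_\alpha(q)$. Moreover, $\kappa_{\alpha_0}(q)=\alpha_0+cq+O(q^2)$ with
\[
c=42-24\sqrt3=0.4307\ldots\ <\ \alpha_0=0.4641\ldots
\]
\end{lemma}

Let $\Psi$ be the cone of monotone multilinear DR-submodular functions on $[0,1]^N$ that vanish at $\zero$. For $\psi\in\Psi$, the function $f_\psi=(1-z_1)\psi(w)$ belongs to $\mathcal M_n$. Define its \emph{slack} by
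\begin{equation}\label{eq:slack}
\sigma_\psi(e,q)=\int_0^1\kappa_\alpha(tq)\,\psi(te\one)\,\frac{dt}t-\Big(F_{f_\psi}(X(e,q))-F_{f_\psi}(X(0,0))\Big).
\end{equation}
For $2\le a\le N$, let $\psi_a$ be the average of $1-\prod_{i\in S}(1-w_i)$ over all $a$-element sets $S$. Put $\sigma_a=\sigma_{\psi_a}/(a(a-1))$. Linearity ties these slacks together.

\begin{lemma}[Proof in Appendix~\ref{app:scale}]\label{lem:scale}
At every $(e,q)$ we have $\sigma_2\ge\sigma_3\ge\dots\ge\sigma_N\ge0$.
\end{lemma}

The potential lets us follow $\sigma_a$ along a second family of segments, those directed to $X(1/a,1)$. Because $c<\alpha_0$, a short move in this direction lowers $\sigma_a$ by a constant times $e^2$, provided that $a$ is large and $q\ll ae\ll1$. The move raises $q$, so it cannot be repeated with the same $a$. But Lemma~\ref{lem:scale} lets us enlarge $a$ without raising the slack, and this restores $q\ll ae$. Alternating the two operations drives the slack below zero.

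\section{Conclusion}

On a box, and on every convex set that contains its center, two shortened rays give a non-oblivious function with the optimal ratio $1/2$. On down-closed sets, non-oblivious functions are strictly weaker than vector fields.

Their exact ratio there remains open between $1/e$ and $2\sqrt3-3-\delta$. Our proof uses thousands of scales, so its $\delta$ is tiny and its $n_0$ is enormous. The separation concerns inequality \eqref{eq:field} with one recovery map. It does not cover mixtures of recovery maps, or functions that are required to be good only at stationary points.

\appendix

\section{Proofs in Section~\ref{sec:derive}}

\subsection{Proof of Lemma~\ref{lem:rays}}\label{app:rays}
For $z\in[0,1]$, the point $y_z=(1-z)y+zp$ lies in $\X$ and satisfies $zu\le y_z\le\one-zv$. Hence
\[
\nabla f(zu)\ge\nabla f(y_z)\ge\nabla f(\one-zv).
\]
Integrating gives $P\ge Q$. Also, $y-p=y(\one-p)-(\one-y)p$ is a difference of two nonnegative vectors. Therefore
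\[
f(y)-f(p)=\int_0^1\ip{y-p}{\nabla f(y_z)}\,dz\le\ip{y(\one-p)}P-\ip{(\one-y)p}Q.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:box}}\label{app:box}
The integrand of \eqref{eq:F} is bounded because $f$ is Lipschitz. Its gradient in $x$ is $(\one-p)\nabla f(zu)+p\nabla f(\one-zv)$, which is bounded and continuous. Differentiating under the integral gives the formula for $\nabla F$.

We need two further facts. First, $u\le\one-v$, and the midpoint of these two points is $p$. Concavity on this segment gives
\begin{equation}\label{eq:mid}
\ip uP-\ip vQ=f(u)-f(\zero)+f(\one-v)-f(\one)\le2f(p)-f(\zero)-f(\one).
\end{equation}
Second,
\begin{equation}\label{eq:ident}
x(\one-p)=\tfrac12u-\tfrac32s,\qquad(\one-x)p=\tfrac12v-\tfrac32s.
\end{equation}
To check this, write $p_i=\frac12+r$, so that $x_i=\frac12+2r$ and $s_i=r^2$. Both sides of the first identity equal $\frac14+\frac r2-2r^2$. The second follows on replacing $r$ by $-r$.

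Using Lemma~\ref{lem:rays} and \eqref{eq:ident}, and then \eqref{eq:mid} and $P\ge Q$,
\begin{align*}
2\ip{\nabla F(x)}{y-x}
&=\ip{y(\one-p)}P-\ip{(\one-y)p}Q-\ip{x(\one-p)}P+\ip{(\one-x)p}Q\\
&\ge f(y)-f(p)-\tfrac12\big(\ip uP-\ip vQ\big)+\tfrac32\ip s{P-Q}\\
&\ge f(y)-2f(p)+\tfrac12\big(f(\zero)+f(\one)\big).\qquad\qed
\end{align*}

\subsection{Proof of Theorem~\ref{thm:prop}}\label{app:prop}
(i) The point $h(x)$ is the midpoint of $x$ and $\frac12\one$, so it lies in $\C$. Apply Theorem~\ref{thm:box} with a maximizer $y$.

(ii) The entries of $p$ and $\one-p$ are at most $3/4$, so $\|\nabla F\|\le G$. Let primes denote the quantities at $x'$. Then
\[
2\big(\nabla F(x)-\nabla F(x')\big)=(p'-p)(P'-Q')+(\one-p)(P-P')+p(Q-Q').
\]
The first term has norm at most $G\|x-x'\|$. The maps $u$ and $v$ are $1$-Lipschitz, so each other term has norm at most $\frac L2\|x-x'\|$.

(iii) Two coordinates $i,j$ of $h(\frac12\one)$ are both at most $\frac12$ or both at least $\frac12$. The cut function $f(z)=\frac12-2(z_i-\frac12)(z_j-\frac12)$ therefore has $f(h(\frac12\one))\le\frac12$. Let $(Y_i,Y_j)$ be $(1,0)$ or $(0,1)$ with equal probability, and let the other coordinates be $\frac12$. Then $\E Y=\frac12\one$ and $f(Y)=1$, so \eqref{eq:avg} gives $\alpha\le\frac12$. \qed

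\section{Proofs in Section~\ref{sec:framework}}

\subsection{Proof of Theorem~\ref{thm:ascent}}\label{app:ascent}
(i) Let $\ell_t=\|x_{t+1}-x_t\|$. The projection inequality gives
\[
\ip{\nabla F(x_t)}{y-x_{t+1}}\le L_F\ip{x_{t+1}-x_t}{y-x_{t+1}}\qquad(y\in\C).
\]
With $y=x_t$ and smoothness, this yields $F(x_{t+1})-F(x_t)\ge L_F\ell_t^2/2$. With a maximizer $y$, smoothness and Theorem~\ref{thm:box}, it yields
\[
\tfrac12\OPT-f(h(x_{t+1}))\le\ip{\nabla F(x_{t+1})}{y-x_{t+1}}\le2L_F\,\diam(\C)\,\ell_t.
\]
So $F$ never decreases, and each violating index raises it by at least $\epsilon^2/(8L_F\diam(\C)^2)$. The total increase is at most $G\,\diam(\C)$.

(ii) For any vectors $g_t$ of norm at most $G$, delayed projected ascent with this step size satisfies $\sum_t\ip{g_t}{y-x_t}\le O(G\,\diam(\C)\sqrt D)$ for all $y\in\C$ (\citealp{qk15}; see also the last appendix of \citealp{zhang22}). Apply this to $g_t=\widetilde\nabla F_t(x_t)$. Then take expectations and use Proposition~\ref{prop:est} and Theorem~\ref{thm:box}. \qed

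\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
Put $g=2\nabla F(x)$, $b=P-Q\ge\zero$ and $B=\sum_ib_i$. Since $f$ is multilinear, $P_i$ and $Q_i$ do not depend on $x_i$. As $g_i=P_i-p_ib_i$, changing $x_i$ by $t$ changes $2F$ by $tg_i-t^2b_i/4$. Local optimality gives $g_i\le b_i/(4M)$ if $x_i<1$, and $-g_i\le b_i/(4M)$ if $x_i>0$. Thus
\begin{equation}\label{eq:loc}
\ip g{y-x}\le\frac B{4M}\|y-x\|_\infty\qquad(y\in[0,1]^n).
\end{equation}
We have $P=g+pb$ and $Q=g-(\one-p)b$. Also $u-v=x-\frac12\one$ and $up+v(\one-p)=\frac12\one+s$. By \eqref{eq:mid}, and by \eqref{eq:loc} with $y=\frac12\one$,
\[
2f(p)\ge\ip g{x-\tfrac12\one}+\ip{\tfrac12\one+s}b\ge\Big(\frac12-\frac1{8M}\Big)B.
\]
Hence $B/(4M)\le4f(p)/(4M-1)$. Theorem~\ref{thm:box} and \eqref{eq:loc} now give, for every $y$,
\[
f(y)\le2f(p)+\frac B{4M}\le\frac{8M+2}{4M-1}f(p).\qquad\qed
\]

\section{Proofs in Section~\ref{sec:limits}}

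Whenever we specify a random point $Y$ with a given mean, the coordinates not mentioned are set equal to their means.

\subsection{Proof of Lemma~\ref{lem:recovery}}\label{app:recovery}
Let $x=X(e,q)$, and let $z_1,\dots,z_4$ be the first four coordinates of $h(x)$. Let $(Y_2,Y_4)$ be $(1,0)$ with probability $(1+q)/2$ and $(0,1)$ otherwise, so that $\E Y=x$. Applying \eqref{eq:avg} to the two directed cut functions on these coordinates gives
\[
z_2(1-z_4)\ge\frac{\alpha(1+q)}2,\qquad z_4(1-z_2)\ge\frac{\alpha(1-q)}2.
\]
Multiply the first inequality by $1-z_2$ and the second by $z_2$, and add. The result is
\[
z_2^2-(1+\alpha q)z_2+\tfrac12\alpha(1+q)\le0.
\]
The smaller root of this quadratic is $\rho_\alpha(q)\in(0,1)$. So $z_2\ge\rho_\alpha(q)$, and likewise $z_3\ge\rho_\alpha(q)$.

Next let $(Y_1,Y_2,Y_3)$ be $(0,1,1)$ with probability $q$, and $(1,1,0)$ or $(1,0,1)$ with probability $(1-q)/2$ each. Again $\E Y=x$. The function $y\mapsto y_1(1-y_2y_3)$ lies in $\mathcal M_n$, so \eqref{eq:avg} gives
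\[
\alpha(1-q)\le z_1(1-z_2z_3)\le z_1\big(1-\rho_\alpha(q)^2\big).
\]
This is the first claim.

For $\alpha=\alpha_0$ we have $1-2\alpha_0=(2-\sqrt3)^2$. Hence $\rho(0)=(\sqrt3-1)/2$, $\rho'(0)=\alpha_0/2$ and $1-\rho(0)^2=\sqrt3/2$. Then $\alpha_0/(1-\rho(0)^2)=4-2\sqrt3=1-\alpha_0$. So $\kappa(0)=\alpha_0$ and
\[
\kappa'(0)=(4-2\sqrt3)\Big(1-\frac{2\rho(0)\rho'(0)}{1-\rho(0)^2}\Big)=(4-2\sqrt3)(6-3\sqrt3)=42-24\sqrt3.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}
Let $\psi\in\Psi$. Since $h$ is downward and $\psi$ is monotone, Lemma~\ref{lem:recovery} gives
\begin{equation}\label{eq:cost}
f_\psi\big(h(X(e,q))\big)\le\kappa_\alpha(q)\,\psi(e\one).
\end{equation}
Apply \eqref{eq:field} with $x=X(te,tq)$ and $y=X(0,0)$. As $X$ is affine and $f_\psi(y)=0$,
\[
t\,\ip{g_{f_\psi}(X(te,tq))}{X(e,q)-X(0,0)}\le\kappa_\alpha(tq)\,\psi(te\one).
\]
Dividing by $t$, integrating and using \eqref{eq:potential} shows that $\sigma_\psi\ge0$.

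By linearity of the field, $\sigma_\psi$ is additive and positively homogeneous in $\psi$. Put $\chi_a=\psi_a/(a(a-1))$. It therefore suffices to show that $\chi_a-\chi_{a+1}\in\Psi$. For $i\ne j$,
\[
\partial_i\chi_a=\frac1{N(a-1)}\,\E\prod_{k\in T}(1-w_k),\qquad
-\partial_i\partial_j\chi_a=\frac1{N(N-1)}\,\E\prod_{k\in T'}(1-w_k).
\]
Here $T$ is a uniform $(a-1)$-subset of $[N]\setminus\{i\}$, and $T'$ is a uniform $(a-2)$-subset of $[N]\setminus\{i,j\}$. Both expressions are nonincreasing in $a$. So $\chi_a-\chi_{a+1}$ has nonnegative first derivatives and nonpositive second derivatives. It is multilinear and vanishes at $\zero$, so it lies in $\Psi$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\noindent\textbf{Step 1: the effect of one move.}
Fix $a\ge2$ and a state $(e,q)$ with $m=ae\le1$. A \emph{move of length} $\tau<1$ follows the segment
\[
(e_t,q_t)=(1-t)(e,q)+t(1/a,1),\qquad0\le t\le\tau.
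\]
Along it, $m_t=ae_t=m+t(1-m)$ and $q_t=q+t(1-q)$. Put $R_a(m)=1-(1-m/a)^a$, so that $\psi_a(e\one)=R_a(m)$.

Let $|S|=a$ and $\psi=1-\prod_{i\in S}(1-w_i)$. Choose $Y$ with $Y_1=0$, with one uniformly random $w$-coordinate in $S$ equal to $1$, and with the other $w$-coordinates in $S$ equal to $0$. Then $\E Y=X(1/a,1)$ and $f_\psi(Y)=1$. By \eqref{eq:avg} and \eqref{eq:cost},
\[
(1-t)\,\ip{g_{f_\psi}(X(e_t,q_t))}{X(1/a,1)-X(e,q)}\ge\alpha-\kappa_\alpha(q_t)R_a(m_t).
\]
Average over $S$, divide by $1-t$ and integrate. By \eqref{eq:potential} and \eqref{eq:slack},
\begin{equation}\label{eq:move}
\sigma_a(e_\tau,q_\tau)\le\sigma_a(e,q)+\frac{\Delta_\alpha(a,m,q,\tau)}{a(a-1)},
\end{equation}
where
\begin{align*}
\Delta_\alpha(a,m,q,\tau)&=U(m_\tau,q_\tau)-U(m,q)-\int_0^\tau\frac{\alpha-\kappa_\alpha(q_t)R_a(m_t)}{1-t}\,dt,\\
U(m,q)&=\int_0^1\kappa_\alpha(tq)R_a(tm)\,\frac{dt}t.
\end{align*}
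The quantity $\Delta_\alpha$ is continuous in $\alpha$. It does not depend on $N$, $F$ or $h$.

\medskip\noindent\textbf{Step 2: expansion at $\alpha_0$.}
Let $m,q,\tau\le\omega\le\frac12$ and $\theta=1-1/a$. All implied constants below are absolute. We have $R_a(m)=m-\theta m^2/2+O(m^3)$ uniformly in $a$. With Lemma~\ref{lem:recovery}, this gives
\[
U(m,q)=\alpha_0m+\frac c2mq-\frac{\alpha_0\theta}4m^2+O(\omega^3).
\]
Since $1-m_t=(1-t)(1-m)$, the integrand in $\Delta_{\alpha_0}$ is $\alpha_0(1-m)+O(\omega^2)$. The integral is therefore $\alpha_0(m_\tau-m)+O(\omega^3)$, and it cancels the linear term of $U$. Hence
\begin{align}
\Delta_{\alpha_0}&=\frac c2\tau(m+q+\tau)-\frac{\alpha_0\theta}4\tau(2m+\tau)+O(\omega^3)\notag\\
&\le\frac\tau2\big(c(m+q+\tau)-\alpha_0\theta m\big)+O(\omega^3).\label{eq:expand}
\end{align}
Now $c<\frac12$ and $1.03\,c-0.995\,\alpha_0<-0.018$. By \eqref{eq:expand}, there is an absolute $m_*\in(0,\frac12]$ such that
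\begin{align}
\Delta_{\alpha_0}(2,0,0,\xi)&\le\xi^2/4&&\text{if }\xi\le m_*,\label{eq:first}\\
\Delta_{\alpha_0}(a,m,q,m/50)&\le-10^{-4}m^2&&\text{if }a\ge200,\ m\le m_*,\ q\le m/100.\label{eq:later}
\end{align}

\medskip\noindent\textbf{Step 3: alternating moves and changes of scale.}
Let $J=6000$, $\xi=102^{-J}m_*$ and $a_j=2\cdot100^j$. Put $n_0=a_J+4$.

Start at $(0,0)$ and make a move of length $\xi$ with $a=a_0=2$. This reaches $(e^{(0)},q^{(0)})=(\xi/2,\xi)$. For $j=1,\dots,J$, put $m^{(j)}=a_je^{(j-1)}$. Obtain $(e^{(j)},q^{(j)})$ from $(e^{(j-1)},q^{(j-1)})$ by a move of length $m^{(j)}/50$ with $a=a_j$.

The inequality $q\le ae$ holds after the first move, and every move preserves it. Multiplying $a$ by $100$ therefore gives $q^{(j-1)}\le m^{(j)}/100$. Each later move multiplies $ae$ by at most $1.02$, so $m^{(j)}\le102^j\xi\le m_*$. Thus \eqref{eq:later} applies at every stage. Also $e^{(j)}\ge\xi/2$ throughout.

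These states and lengths do not depend on $\alpha$. Define
\[
H(\alpha)=\frac{\Delta_\alpha(2,0,0,\xi)}2+\sum_{j=1}^J\frac{\Delta_\alpha\big(a_j,m^{(j)},q^{(j-1)},m^{(j)}/50\big)}{a_j(a_j-1)}.
\]
We have $(m^{(j)})^2/(a_j(a_j-1))\ge(e^{(j-1)})^2\ge\xi^2/4$. So \eqref{eq:first} and \eqref{eq:later} give
\[
H(\alpha_0)\le\frac{\xi^2}8-6000\cdot10^{-4}\cdot\frac{\xi^2}4=-\frac{\xi^2}{40}.
\]
By continuity, $H(\alpha_0-\delta)<0$ for some absolute $\delta\in(0,\alpha_0)$.

Suppose that a non-oblivious function with a downward recovery map has ratio at least $\alpha=\alpha_0-\delta$ in dimension $n\ge n_0$. Objectives are nonnegative, so it also has ratio $\alpha$. Start from $\sigma_2(0,0)=0$. Apply \eqref{eq:move} to each move and Lemma~\ref{lem:scale} to each increase of $a$. This gives
\[
0\le\sigma_{a_J}\big(e^{(J)},q^{(J)}\big)\le H(\alpha)<0,
\]
a contradiction. \qed

\end{document}
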